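\documentclass{article}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}

\title{Equipartition mode by mode: a short proof of the narrow width limit
of Bayesian parallel branching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian parallel branching network assigns one order parameter to each
branch. The equipartition theorem of \citet{zhang} says that, for a narrow
student and a wide teacher, the teacher's rescaled branch variances solve the
saddle point equations for these parameters. We prove the theorem by one change
of basis, after which it is the law of large numbers for a weighted sum of
squared Gaussians. The original argument passes through a concentration claim
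for the outer product of the labels, which is false; our proof needs no such
step. It allows the two limits to be taken at any relative rate and gives the
error explicitly. A separate argument shows that the exact saddle points and
the posterior readout norms also converge when the branch kernels can be told
apart.
\end{abstract}

\section{Introduction}
In a very wide Bayesian network, the prior fixes the weight that each parallel
branch receives. \citet{zhang} discovered that the data take over this role
when the width is much smaller than the number of samples. Their main result,
the equipartition theorem, identifies the resulting weights in a
student-teacher task. They state it for the Bayesian parallel branching graph
convolution network (BPB-GCN) and extend it to other architectures.

Their proof expands the outer product $YY^T$ of the labels over pairs of
teacher units and branches, replaces this matrix by its mean, and substitutes
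the mean into a trace. The middle step fails: $YY^T$ has rank one at every
teacher width, whereas its mean has full rank. What survives is an identity for
the average over teachers. We show that the theorem holds for a single random
teacher, and that the expansion and the matrix limit can both be dropped.

\paragraph{Contributions:}
\begin{enumerate}
\item We prove the equipartition theorem from one identity,
Eq.~\ref{eq:modes}, and the variance of a sum (Section~\ref{sec:main}).
\item We show that exact solutions at finite size need not approach the
teacher's values. Under an explicit condition on the kernels they do, and so do
the posterior readout norms (Section~\ref{sec:exact}). The proof of the main
theorem does not use this supplement.
\item We deduce the version for general branches, including the residual-MLP,
and identify a scaling assumption that it requires
(Appendix~\ref{app:general}).
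\end{enumerate}

\section{Related works}
\paragraph{Kernel renormalization:}
The model, the equations and the theorem are due to \citet{zhang}, who build on
\citet{li}. We know of no other proof of the theorem. The fact that a finite
linear network is a Gaussian mixture, which we use by conditioning on the
readout, appears in \citet{zavatone} and \citet{bassetti}. The Gaussian limit
of a wide nonlinear network goes back to \citet{neal}.

\paragraph{Variance components:}
Without their prior term, the saddle point equations are the likelihood
equations for a covariance matrix with linear structure \citep{anderson}. In
that language, equipartition says that the score is small at the true
parameter, and the moment calculation we use is standard. Consistent roots of
such equations were obtained by \citet{miller}, through a general theorem of
Weiss, and by \citet{jiang}, under identifiability conditions. \citet{dicker}
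give finite-sample bounds for two components through a uniform Hanson--Wright
inequality. These works also prove asymptotic normality. We need none of their
results.

\paragraph{Consistency of Bayesian estimates:}
Appendix~\ref{app:exact} borrows two ideas. One is a weighted union bound on
square roots of likelihood ratios \citep{barron}; see \citet{chatterjee} for
Gaussian models on a lattice. The other is to bound the numerator and the
denominator of a posterior separately \citep{schwartz}.

\section{BPB-GCN}
\subsection{Parallel branching architecture}
Let $A$ be the normalized adjacency matrix of a graph and $X$ its node
features. Write $X_l\in\RR^{P\times N_0}$ for the rows of $A^lX$ at the $P$
training nodes. Our proofs allow arbitrary fixed matrices $X_l$, so these
features may also be standardized. A network with $L$ branches of width $N$ has
training outputs
\begin{equation}
F=\frac{1}{\sqrt{LNN_0}}\sum_{l=0}^{L-1}X_lW_la_l,
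\qquad W_l\in\RR^{N_0\times N},\quad a_l\in\RR^N .
\end{equation}

\subsection{Bayesian regression on a teacher}
The labels $Y\in\RR^P$ are the outputs of a teacher of this form with width
$N_t$. Its weights are independent, with $W^*_{l,ij}\sim\NN(0,\sigma_t^2)$ and
$a^*_{l,i}\sim\NN(0,\beta_l^2)$. The student has width $N$ and independent
$\NN(0,\sigma_w^2)$ priors on all weights. At temperature $T=0$, its posterior
is the prior conditioned on $F=Y$. We write $\langle\cdot\rangle$ for the
posterior average, $\EE$ for the average over teachers, and $\alpha=P/N$. In
all limits, $L$ and the variances are fixed.

\subsection{Kernels and order parameters}\label{sec:kernel}
The branch kernels and the renormalized kernel are
\begin{equation}
K_l=\frac{\sigma_w^2}{N_0}X_lX_l^T,\qquad K(u)=\frac1L\sum_l u_lK_l .
\end{equation}
Up to an additive constant, the effective Hamiltonian is $H=S+E$, with
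\begin{equation}
S(u)=\frac N2\sum_l\Big(\frac{u_l}{\sigma_w^2}-\log\frac{u_l}{\sigma_w^2}\Big),
\qquad
E(u)=\frac12Y^TK(u)^{-1}Y+\frac12\log\det K(u).
\end{equation}
Indeed, under the prior the variables $u_l=\|a_l\|^2/N$ are independent scaled
chi-squares, with law proportional to $e^{-S(u)}\prod_l du_l/u_l$. Given the
readouts, $F\sim\NN(0,K(u))$. By Bayes' rule, the posterior law of $u$ is
proportional to $e^{-H(u)}\prod_l du_l/u_l$.

With $K=K(u)$, the saddle point equations $\nabla H=0$ read
\begin{equation}\label{eq:saddle}
N\Big(1-\frac{u_l}{\sigma_w^2}\Big)=-r_l+\Tr_l,\qquad
r_l=Y^TK^{-1}\frac{u_lK_l}{L}K^{-1}Y,\qquad
\Tr_l=\Tr\Big[K^{-1}\frac{u_lK_l}{L}\Big].
\end{equation}
They presuppose that $K$ is invertible, and so do we. Since $\sum_l\Tr_l=P$, we
divide by $P$ and write them as $R_l(u)=0$, where
\begin{equation}\label{eq:residual}
R_l(u)=\frac1\alpha\Big(1-\frac{u_l}{\sigma_w^2}\Big)+\frac{r_l-\Tr_l}{P}.
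\end{equation}
As $\alpha\to\infty$ the first term disappears, which leaves the balance
between $r_l$ and $\Tr_l$ studied by \citet{zhang}.

\section{The narrow width limit}
\subsection{Robust learning of branches: equipartition}\label{sec:main}

\paragraph{The equipartition theorem.}
\emph{At $T=0$, in the limit $N_t\to\infty$ and $\alpha\to\infty$, the saddle
point equations have the solution
\begin{equation}\label{eq:ustar}
u_l^*=\sigma_t^2\beta_l^2/\sigma_w^2 .
\end{equation}
That is, $R_l(u^*)\to0$ in mean, and hence in probability, for every $l$. The
limits may be taken in either order or together: at all sizes, with
$\eta=\sqrt{2L/N_t}$,}
\begin{equation}\label{eq:rate}
\EE|R_l(u^*)|\le\frac{|1-u_l^*/\sigma_w^2|}{\alpha}+\eta+(1+\eta)\sqrt{\frac2P}.
\end{equation}

\noindent\textit{Proof}:
Condition on the teacher's readouts. The labels are then linear in the Gaussian
weights $W^*$, so
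\begin{equation}\label{eq:labels}
Y\sim\NN(0,K(v)),\qquad v_l=\frac{\sigma_t^2\|a_l^*\|^2}{\sigma_w^2N_t}.
\end{equation}
Let $\delta=\max|v_l/u_l^*-1|$, over the branches with $\beta_l\ne0$. Each
ratio has law $\chi^2_{N_t}/N_t$, so $\EE\delta^2\le2L/N_t$ and
$\EE\delta\le\eta$.

Fix $l$. Since $0\preceq u_l^*K_l/L\preceq K(u^*)$, there is a matrix $U$ with
$UK(u^*)U^T=I$ and $U(u_l^*K_l/L)U^T=\mathrm{diag}(b_1,\dots,b_P)$, where
$0\le b_k\le1$. Thus $K(u^*)^{-1}=U^TU$, and in the coordinates $z=UY$ we have
$\Tr_l=\sum_kb_k$ and
\begin{equation}\label{eq:modes}
\boxed{\;r_l-\Tr_l=\sum_{k=1}^Pb_k\,(z_k^2-1).\;}
\end{equation}
The covariance $C=UK(v)U^T$ of $z$ lies between $(1-\delta)I$ and
$(1+\delta)I$. The sum therefore has mean $\sum_kb_k(C_{kk}-1)$, of modulus at
most $\delta P$, and variance
$2\sum_{j,k}b_jb_kC_{jk}^2\le2\Tr\,C^2\le2(1+\delta)^2P$. Its expected modulus
is at most $\delta P+(1+\delta)\sqrt{2P}$. Averaging over the readouts gives
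Eq.~\ref{eq:rate}, whose right side tends to zero because $P\ge\alpha$.
\hfill$\square$

\paragraph{Sharpness:}
For $L=1$, the ratio $r_0/P$ is a product of independent variables
$\chi^2_{N_t}/N_t$ and $\chi^2_P/P$, while $\Tr_0=P$. None of the three orders
$\alpha^{-1}$, $N_t^{-1/2}$ and $P^{-1/2}$ in Eq.~\ref{eq:rate} can therefore
be improved. In particular, an infinitely wide teacher does not by itself make
$r_l$ equal to $\Tr_l$.

\subsection{Exact saddle points and readout norms}\label{sec:exact}
The theorem makes no assumption that the branches differ. At this generality it
has to be a statement about the limiting equations. To see why, take $L=2$ and
$A=I$, so that $K_0=K_1$. Dividing Eq.~\ref{eq:saddle} by $u_l$ shows that
$1/u_l$ is the same for both branches. Every exact solution has $u_0=u_1$, and
none approaches $u^*$ if $\beta_0^2\ne\beta_1^2$. By symmetry, the two
posterior readout norms agree as well.

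Hence the further conclusion of \citet{zhang}, that the student recovers the
teacher's branch norms, needs a hypothesis. We measure how distinguishable the
kernels are by
\begin{equation}
\Lambda=\min_{x\in\RR^L,\ \|x\|_\infty=1}
\Tr\big[(K(\mathbf 1)^{-1}K(x))^2\big],
\qquad \mathbf 1=(1,\dots,1).
\end{equation}
We have $0\le\Lambda\le P$, and $\Lambda=0$ exactly when the $K_l$ are linearly
dependent.

\paragraph{The branch recovery theorem.}
\emph{Suppose that all $u_l^*>0$, that $N_t\to\infty$, and that
$\Lambda/(N+\log P)\to\infty$. With probability tending to one, $H$ attains its
minimum on $(0,\infty)^L$. Its minimizers solve Eq.~\ref{eq:saddle} exactly,
and their largest distance from $u^*$ tends to zero in probability. Moreover,
$\sigma_w^2\langle\|a_l\|^2\rangle/N\to\sigma_t^2\beta_l^2$ in probability.}

\medskip
The proof is in Appendix~\ref{app:exact}. If $\Lambda/P$ stays bounded away
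from zero, the condition on $\Lambda$ is just $\alpha\to\infty$.

\paragraph{Recovery at high capacity:}
The dimensions alone can guarantee this. Suppose $|x_l|=1$. The common null
space of the $K_m$ with $m\ne l$ has dimension at least $P-(L-1)N_0$, and on it
$K(\mathbf 1)^{-1}K(x)$ acts as multiplication by $x_l$. All eigenvalues of
this matrix are real, so
\begin{equation}
\Lambda\ge P-(L-1)N_0 .
\end{equation}
Recovery therefore holds at any fixed capacity $P/(LN_0)\in(1-1/L,1)$, for all
data with an invertible overall kernel. The student-teacher graph experiment of
\citet{zhang} has $L=2$, $P=1690$ and $N_0=950$, which lies in this range.

\section{Discussion}
Eq.~\ref{eq:modes} is equipartition in the sense of statistical mechanics. For
a wide teacher, the energy $\frac12Y^TK^{-1}Y$ splits into $P$ independent
normal modes, each of mean energy $\frac12$. Branch $l$ receives the fraction
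$b_k$ of mode $k$. Then $r_l/2$ is the energy that the branch receives, and
$\Tr_l/2$ is its expected share. The averaging that equates the two runs over
the $P$ modes. The teacher's width only has to stabilize $L$ scalar norms,
which is why the two limits do not interact.

\paragraph{Limitations:}
We do not claim that the condition on $\Lambda$ is the weakest possible. For
nonlinear branches we take $N_t\to\infty$ at fixed data, as the original
calculation does, and our result concerns the saddle point equations only. That
these equations describe the posterior of a nonlinear student is a conjecture
of \citet{zhang}, which we do not address.

\section{Conclusion}
The equipartition theorem follows from diagonalizing one branch kernel against
the overall kernel and bounding a variance. It holds for any branch features
for which the equations are defined. Recovery of the individual branch norms is
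a stronger property, and it holds once the kernels are sufficiently distinct.

\appendix

\section{Details on branch recovery}\label{app:exact}
Condition on the teacher's readouts, so that Eq.~\ref{eq:labels} holds. In this
appendix $\EE$ is the conditional expectation, and inequalities between vectors
are coordinatewise. Since $v\to u^*$ in probability, we may assume
$u^*/2\le v\le2u^*$, and it suffices to locate the minimizers and the posterior
mean near $v$. Fix $0<\epsilon<\min_lu_l^*/2$. All constants depend only on
$\epsilon$, $L$, $u^*$ and $\sigma_w$.

\subsection{The energy at one point}
For $w\in(0,\infty)^L$, the matrix $Q=K(w+v)^{-1}K(w-v)$ has real eigenvalues
in $(-1,1)$. A Gaussian integral gives
\begin{equation}\label{eq:affinity}
\EE\,e^{-(E(w)-E(v))/2}
=\frac{(\det K(w)\det K(v))^{1/4}}{\big(\det\frac12K(w+v)\big)^{1/2}}
=\det(I-Q^2)^{1/4}\le e^{-\Tr(Q^2)/4}.
\end{equation}
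For symmetric $D$, the trace $\Tr(MDMD)$ is nondecreasing in $M\succeq0$, as
one sees by changing one factor $M$ at a time. Since
$K(w+v)^{-1}\succeq K(\mathbf 1)^{-1}/\|w+v\|_\infty$, it follows that
\begin{equation}
\Tr(Q^2)\ge\Lambda\,\frac{\|w-v\|_\infty^2}{\|w+v\|_\infty^2}
\ge\Lambda\Big(\frac{\|w-v\|_\infty}{\|w-v\|_\infty+4\|u^*\|_\infty}\Big)^2 .
\end{equation}
So there is a constant $c>0$ such that the expectation in
Eq.~\ref{eq:affinity} is at most $e^{-c\Lambda}$ whenever
$\|w-v\|_\infty\ge\epsilon/2$.

\subsection{The Hamiltonian away from the teacher}
We use the elementary bound $t-\log t\ge\max(t/2,|\log t|)$ for $t>0$.
Consider the grid of points $w_l=\sigma_w^2e^{k_l/P}$ with $k\in\mathbb Z^L$,
on which $S(w)\ge\sum_l|k_l|/(2P)$. At a grid point with
$\|w-v\|_\infty\ge\epsilon/2$, Markov's inequality shows that
\begin{equation}\label{eq:grid}
E(w)-E(v)\ge c\Lambda-S(w)/4
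\end{equation}
fails with probability at most $e^{-c\Lambda/2-S(w)/8}$. These probabilities
sum to at most
\[
e^{-c\Lambda/2}\Big(\sum_{k\in\mathbb Z}e^{-|k|/(16P)}\Big)^L
\le e^{-c\Lambda/2}(33P)^L\longrightarrow0 .
\]
We may therefore assume Eq.~\ref{eq:grid} at all such grid points.

Next, if $P\ge3$ and $u\le w\le e^{1/P}u$ are any positive vectors, then
\begin{equation}\label{eq:round}
E(w)\le E(u)+\tfrac12,\qquad S(w)\le2S(u).
\end{equation}
The first bound follows from $K(u)\preceq K(w)\preceq e^{1/P}K(u)$. The second
holds because each term $t-\log t$ grows by at most $(e^{1/P}-1)t\le t/2$.

Given $u$ with $\|u-v\|_\infty\ge\epsilon$, round its coordinates up to a grid
point $w$. For large $P$ we have $\|w-v\|_\infty\ge\epsilon/2$. Otherwise $w$
would be bounded, so that $\|w-u\|_\infty\le\|w\|_\infty/P<\epsilon/2$,
contradicting the choice of $u$. Eqs.~\ref{eq:grid} and~\ref{eq:round} now give
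\begin{equation}\label{eq:far}
H(u)-E(v)\ge c\Lambda+\tfrac12S(u)-\tfrac12
\qquad\text{whenever }\|u-v\|_\infty\ge\epsilon .
\end{equation}

\subsection{Minimizers and readout norms}
On the box $v\le u\le e^{1/P}v$, Eq.~\ref{eq:round} gives
\begin{equation}\label{eq:near}
H(u)-E(v)\le2S(v)+\tfrac12=O(N)=o(\Lambda).
\end{equation}
Comparing with Eq.~\ref{eq:far}, we eventually have $H(u)>H(v)$ whenever
$\|u-v\|_\infty\ge\epsilon$. The closed $\epsilon$-cube around $v$ is a compact
subset of $(0,\infty)^L$. Hence $H$ attains its minimum, and every minimizer
lies inside this cube and satisfies $\nabla H=0$.

Finally, recall from Section~\ref{sec:kernel} that the posterior of
$u_l=\|a_l\|^2/N$ is proportional to $e^{-H(u)}\prod_ldu_l/u_l$. The box above
has measure $P^{-L}$ under $\prod_ldu_l/u_l$. Using Eq.~\ref{eq:near} for the
normalizing constant and Eq.~\ref{eq:far} outside the cube, we obtain
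\begin{equation}
\big\langle\|u-v\|_\infty\big\rangle
\le\epsilon+P^Le^{-c\Lambda+O(N)}
\int\|u-v\|_\infty\,e^{-S(u)/2}\prod_l\frac{du_l}{u_l}.
\end{equation}
The integral is largest at $N=1$, where it is bounded by a constant. The right
side is thus $\epsilon+o(1)$. Since $\epsilon$ can be taken arbitrarily small,
the theorem follows. \hfill$\square$

\section{The narrow width limit for general branches}\label{app:general}
Let a hidden unit of branch $l$ with weight vector $w$ produce the features
$\phi_l(w)\in\RR^P$. The teacher's labels are now
\begin{equation}\label{eq:general}
Y=\frac1{\sqrt{N_t}}\sum_{i=1}^{N_t}
\Big(\frac1{\sqrt L}\sum_la^*_{l,i}\,\phi_l(w^*_{l,i})\Big).
\end{equation}
Let $K_l(\sigma^2)$ be the NNGP kernel, that is, the second moment matrix of
$\phi_l(w)$ for $w\sim\NN(0,\sigma^2I)$, assumed finite. The saddle point
equations are Eq.~\ref{eq:saddle} with $K_l=K_l(\sigma_w^2)$. We require
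\begin{equation}\label{eq:scaling}
K_l(\sigma_t^2)=\frac{\sigma_t^2}{\sigma_w^2}K_l(\sigma_w^2).
\end{equation}
\citet{zhang} use this relation implicitly. It holds in all their examples
(graph convolutions, CNN patches, frozen attention, and the linear and ReLU
branches of the residual-MLP), because there $\phi_l(sw)=s\phi_l(w)$ for $s>0$.
It holds for arbitrary branches if $\sigma_t=\sigma_w$.

\paragraph{The generalized equipartition theorem.}
\emph{Under Eq.~\ref{eq:scaling}, the point $u^*$ of Eq.~\ref{eq:ustar} solves
the $T=0$ saddle point equations in the limit $N_t\to\infty$ followed by
$\alpha\to\infty$. Precisely, for every $l$ and every $\epsilon>0$,}
\begin{equation}
\limsup_{N_t\to\infty}\ \Pr\big(|R_l(u^*)|\ge\epsilon\big)
\le\frac1\epsilon\Big(\frac{|1-u_l^*/\sigma_w^2|}{\alpha}+\sqrt{\frac2P}\Big).
\end{equation}

\noindent\textit{Proof}:
The $N_t$ summands in Eq.~\ref{eq:general} are independent, identically
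distributed and centered, with covariance
$\sum_l\beta_l^2K_l(\sigma_t^2)/L=K(u^*)$. By the central limit theorem, $Y$
converges in law to $\NN(0,K(u^*))$. For labels with this law, the proof in
Section~\ref{sec:main} applies with $\delta=0$. Since $R_l(u^*)$ is continuous
in $Y$, Markov's inequality gives the claim. \hfill$\square$

\paragraph{The scaling assumption cannot be dropped:}
Take one branch with the sign activation and orthogonal inputs. Then
$K_0(\sigma^2)=I$ for every $\sigma$, and the limiting labels are
$\NN(0,\beta_0^2I)$. Hence $R_0(u)\to\beta_0^2/u-1$, which vanishes at $u_0^*$
only if $\sigma_t=\sigma_w$.

\end{document}
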